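\documentclass[numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}

\begin{document}

\begin{frontmatter}

\title{Small Correcting Ensembles for Arbitrary Sets of Fisher-Separable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A correcting ensemble is a collection of linear threshold nodes that are silent on $M$ correct states of an Artificial Intelligence (AI) system and, between them, fire on each of its $k$ errors. We bound the size of such an ensemble without assuming that the errors are random or clustered. Let the correct states be a conditionally sub-Gaussian sample in $\Real^n$ with variance proxy $\sigma^2/n$, and let $3n\le M\le ne^{n/C}$. With probability at least $1-e^{-n}$, \emph{every} set of $k$ unit vectors, each Fisher separable from the sample with a fixed threshold $\alpha<1$, is corrected by at most
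\[
(2+\varepsilon)\,\sigma^2\,\frac{k\ln(M/n)}{n}+C\ln(2\min\{k,n\})
\]
nodes, where $C=C(\alpha,\sigma,\varepsilon)$. The errors may be chosen after the sample has been seen. For Gaussian data with $M/n\to\infty$, $\ln M=o(n)$ and $k\le n(M/n)^{o(1)}$, independent random errors already require the leading term, including the factor $2$. The logarithmic term cannot be replaced by a constant. The upper bound follows from a deterministic separation theorem. Its proof is constructive, although the constants are very large.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Retraining a deployed AI system after each mistake is expensive and can damage what the system already does well. Tyukin, Gorban, Green and Prokhorov \cite{TGGP} proposed to attach instead a small ensemble of linear threshold nodes, which recognizes the states in which the system errs. The proposal rests on stochastic separation theorems \cite{GT}: in high dimension, one hyperplane cuts a random point off from exponentially many others.

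The usefulness of an ensemble depends on how many errors each node can handle. The estimates of \cite{TGGP} assume that errors and correct states are independent draws from one product distribution. For uncorrelated errors they allow at most about $\sqrt{n/\ln M}$ errors per node, where $n$ is the dimension and $M$ is the number of correct states. But errors are produced by the system, and nobody controls their distribution. They can be linearly dependent, cancel one another, or be mixtures of correct states. Relaxing the i.i.d.\ assumption is named in \cite{TGGP} as a task for future work.

Here we remove every statistical assumption on the errors. We ask only that each error, taken alone, is a unit vector that is Fisher separable from the correct states with a fixed threshold. If all data have been projected onto the unit sphere, as in Step 4 of Algorithm 1 of \cite{TGGP}, this says that each error keeps a fixed distance from the correct states. When the correct states are sub-Gaussian with variance proxy $1/n$ and $3n\le M\le e^{o(n)}$, we show that about $2k\ln(M/n)/n+O(\ln n)$ nodes correct any $k$ such errors. For Gaussian data, in the range of Corollary \ref{cor:minimax}, this is also what random errors require. In that range an adversary who sees all the data can do asymptotically no better than to choose the errors at random.

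Separation of a single point is now well understood, including for dependent and log-concave data \cite{GGT,OneShot}. Correctors for clustered errors are developed in \cite{Multi}. For several errors that belong to a Gaussian sample, the sharp one-node results are due to Donoho and Tanner \cite{DT} and Baldi and Vershynin \cite{BV}. A typical subset of size about $n/(2\ln(M/n))$ is separable, and so is every subset of size about $n/(2e\ln(M/n))$. These results use the randomness of the errors themselves.

For arbitrary errors fixed \emph{independently} of the sample, Ball's complex plank theorem \cite{Ball} gives $O(1+k\ln M/n)$ nodes (Remark \ref{rem:ball}). Bounds for list-decodable spherical codes \cite{ABP} show that any sufficiently large set of unit vectors has $m$ points beyond a hyperplane at distance nearly $1/\sqrt m$ from the origin. Neither result keeps a node silent on a sample from which the errors were built.

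The problem is also related to memorization. Baum \cite{Baum} isolates $k$ points by $\lceil k/n\rceil$ thin slabs. This needs a different architecture and general position of all the data, and it gives no margin. The constructions of \cite{Ver,Raj,DFG} for separated data use several hidden layers.

Our proof splits each error into a part that it shares with many other errors and an individual part. The shared parts are handled by a random functional that is silent on the correct states by construction. Its analysis treats slabs one at a time, as in proofs of \v{S}id\'ak's inequality \cite{Sidak}, and rescales constraints by their slack, as in the Dikin walk \cite{KN}. The individual parts are added one by one while nearly tight constraints are frozen, a device from discrepancy theory \cite{LM}. The splitting is found by an energy increment argument of the kind used for regularity lemmas \cite{FK}.

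Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the separation theorems and the construction. Section \ref{sec:gauss} examines their sharpness for Gaussian data, and Section \ref{sec:concl} concludes. Proofs are in \ref{app:proofs} and \ref{app:shift}.

\section*{Notation}

\begin{itemize}
\item $\ip{x}{y}$ and $\|x\|$ are the Euclidean inner product and norm in $\Real^n$;
\item $\Pi_U$ is the orthogonal projection onto a subspace $U$;
\item $t_+=\max\{t,0\}$, and $|\cX|$ is the number of members of a finite family $\cX$;
\item $P(\cdot)$ and $E[\cdot]$ denote probability and expectation;
\item $L=\ln(M/n)$.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

After pre-processing, a state of the AI system is a vector in $\Real^n$. Let $\cX$ be a finite family of correct states, and let $\cY$ be a set of $k\ge1$ errors. A \emph{node} with weight $w\in\Real^n$ and threshold $c\in\Real$ \emph{fires} on $x$ if $\ip{w}{x}\ge c$, and is \emph{silent} on $x$ otherwise.

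As in Algorithm 1 of \cite{TGGP}, a correcting action is taken when at least one node fires. Thus a \emph{correcting ensemble} is a collection of nodes, all silent on $\cX$, such that each $y\in\cY$ makes one of them fire. Let $p(\cX,\cY)$ be the least size of such an ensemble.

For $0<\alpha<1$, we call $\cY$ \emph{$\alpha$-separable from $\cX$} if
\begin{equation}\label{eq:fisher}
\|y\|=1\quad\mbox{and}\quad \ip{x}{y}\le\alpha\qquad\mbox{for all } x\in\cX,\ y\in\cY .
\end{equation}
This is Fisher separability with threshold $\alpha$ \cite{Multi}, imposed on each error separately. If $\|x\|=1$, the inequality reads $\|x-y\|\ge\sqrt{2-2\alpha}$. Condition (\ref{eq:fisher}) places no restriction on the mutual position of the errors.

One node per error, with $w=y$ and $c=1$, gives $p(\cX,\cY)\le k$. We ask two questions:
\begin{itemize}
\item[1)] Does (\ref{eq:fisher}) alone force a much smaller ensemble to exist?
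\item[2)] How does the worst set of errors compare with a random one?
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Separation theorems}

Only the correct states are subject to a probabilistic condition.

\begin{assume}\label{as:sg}
The sample $\cM=(x_1,\dots,x_M)$ satisfies, for all $i$ and all $w\in\Real^n$,
\begin{equation}\label{eq:sg}
E\left[e^{\ip{w}{x_i}}\,\middle|\,x_1,\dots,x_{i-1}\right]\le\exp\left(\frac{\sigma^2\|w\|^2}{2n}\right).
\end{equation}
\end{assume}

Neither the points nor their coordinates need be independent or identically distributed. The assumption holds with $\sigma=1$ for independent points from $N(0,I/n)$. It also holds with $\sigma=1$ for the uniform distributions on the unit sphere, on $\{\pm1/\sqrt n\}^n$ and on $\sqrt{3/n}\,[-1,1]^n$. The centered product distributions on $[-1,1]^n$ of \cite{TGGP}, divided by their root mean square norm $R_0$, satisfy it with $\sigma^2=n/R_0^2$ by Hoeffding's lemma.

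\begin{thm}[$k$-Element separation for arbitrary errors]\label{thm:main}
Let $\sigma>0$, $0<\alpha<1$ and $\varepsilon>0$. There is $C=C(\alpha,\sigma,\varepsilon)$ with the following property. Suppose that Assumption \ref{as:sg} holds and $3n\le M\le ne^{n/C}$. Then, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:main}
p(\cX,\cY)\le(2+\varepsilon)\,\sigma^2\,\frac{k\ln(M/n)}{n}+C\ln(2\min\{k,n\})
\end{equation}
simultaneously for all subfamilies $\cX\subseteq\cM$, all $k\ge1$, and all $k$-element sets $\cY$ that are $\alpha$-separable from $\cX$.

The ensemble can be chosen so that each node fires with probability at most $n/M$ on a new independent point satisfying (\ref{eq:sg}).
\end{thm}

\begin{rem}\normalfont
All our nodes have threshold $1$. Hence errors with $\|y\|\ge1$ and $\ip{x}{y}\le\alpha\|y\|$ are covered too: apply the theorem to $y/\|y\|$.
\end{rem}

Since the theorem holds for all subfamilies at once, the errors may be selected from the sample by any rule.

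\begin{cor}[Every labelling]\label{cor:label}
Let $\cM$ consist of independent uniform points on the unit sphere. Let $C=C(1/2,1,\varepsilon)$ and $3n\le M\le ne^{n/C}$. With probability at least $1-e^{-n}-M^2e^{-n/8}$, estimate (\ref{eq:main}) holds with $\sigma=1$ for every non-empty $\cY\subseteq\cM$ and $\cX=\cM\setminus\cY$.
\end{cor}

Randomness enters Theorem \ref{thm:main} through a single geometric property.

\begin{defn}\normalfont
Let $h>0$ and $B\ge1$. A finite family $\cX\subset\Real^n$ is \emph{$(h,B)$-spread} if its members have norm at most $B$ and
\begin{equation}\label{eq:spread}
\sum_{x\in\cX}\big(|\ip{w}{x}|-h\|w\|\big)_+^2\le B^2\|w\|^2\qquad\mbox{for all } w\in\Real^n.
\end{equation}
\end{defn}

In any direction, such a family may have arbitrarily many projections of size at most $h$, but only a bounded total squared excess over $h$. The next theorem involves neither the dimension nor the number of correct states.

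\begin{thm}[Deterministic separation]\label{thm:det}
For $0<\alpha<1$, $B\ge1$ and $\varepsilon>0$ there are $C,h_0>0$ with the following property. Let $h\le h_0$, let $\cX$ be $(h,B)$-spread, and let a $k$-element set $\cY$ be $\alpha$-separable from $\cX$. Then there are vectors $w_1,\dots,w_p$ of norm at most $1/h$, with
\[
p\le(1+\varepsilon)\,kh^2+C\ln(2\min\{k,h^{-2}\}),
\]
such that
\[
\max_j\ip{w_j}{y}\ge1\ \mbox{ for all } y\in\cY,\qquad \max_j\ip{w_j}{x}\le1-1/C\ \mbox{ for all } x\in\cX .
\]
\end{thm}

The link between the two theorems is the following estimate.

\begin{lem}\label{lem:spread}
Let Assumption \ref{as:sg} hold, $M>n$, $0<\eta\le1/2$, and
\[
h=\frac{\sigma}{1-\eta}\sqrt{\frac{2L}{n}}\le1,\qquad B=1+4\sigma\sqrt{3+\ln(3/\eta)} .
\]
Then $\cM$ is $(h,B)$-spread with probability at least $1-e^{-n}$.
\end{lem}

Theorem \ref{thm:det} also applies to data that are not sub-Gaussian.

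\begin{cor}[Log-concave data]\label{cor:lc}
Let $\sqrt n\,x_1,\dots,\sqrt n\,x_M$ be i.i.d.\ isotropic log-concave vectors, and let $3n\le M\le e^{\sqrt n}$. With probability at least $1-e^{-c\sqrt n}$, every $k$-element set $\cY$ that is $\alpha$-separable from $\cM$ satisfies
\[
p(\cM,\cY)\le C\,\frac{k\ln^2(M/n)}{n}+C\ln(2\min\{k,n\}).
\]
Here $c>0$ is absolute and $C$ depends only on $\alpha$.
\end{cor}

Theorem \ref{thm:det} rests on two lemmas. The first provides a random functional that is bounded on all correct states. With probability bounded below, it imitates any given admissible vector $v$ on any few given test vectors. Its distribution does not depend on $v$, so one draw serves a fixed fraction of any collection of such vectors.

\begin{lem}[Random silent node]\label{lem:random}
For $B,D\ge1$, $0<\delta\le1/10$ and an integer $N\ge1$ there are $q\in(0,1]$ and $h_1>0$ with the following property. Let $h\le h_1$, let $\cX$ be $(h,B)$-spread, let $U$ be a subspace with $\dim U\le D/h^2$, and let $1/2\le\beta\le1$. Then there is a random vector $a\in U$ such that
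\begin{itemize}
\item[1)] always $\|a\|\le\delta/h$ and $\ip{a}{x}\le\beta$ for all $x\in\cX$;
\item[2)] if $v\in U$, $\|v\|\le1$ and $\ip{v}{x}\le\beta-2\delta$ for all $x\in\cX$, and if $T$ is a set of at most $N$ vectors of norm at most $B$, then
\[
P\big(|\ip{a-v}{u}|\le\delta\ \mbox{ for all } u\in T\big)\ge q .
\]
\end{itemize}
\end{lem}

Applied to groups of about $h^{-2}$ errors, Lemma \ref{lem:random} already yields nodes that correct a fixed multiple of $h^{-2}$ errors each. The second lemma raises this multiple to almost $1$.

\begin{lem}[One node at full capacity]\label{lem:node}
For $1/2\le\alpha<1$, $B\ge1$ and $0<\varepsilon\le(1-\alpha)/10$ there are $r\ge1$ and $h_2>0$ with the following property. Let $h\le h_2$, let $\cX$ be $(h,B)$-spread, and let $\cP$ be $\alpha$-separable from $\cX$, with $r/h^2\le|\cP|<\infty$. Then some $w$ satisfies
\[
\|w\|\le(1-4\varepsilon)/h,\qquad \ip{w}{x}\le1-2\varepsilon\ \mbox{ for all } x\in\cX,
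\]
and $\ip{w}{y}\ge1-\varepsilon$ for at least $m=\lceil(1-10\varepsilon)/h^2\rceil$ points $y\in\cP$.
\end{lem}

All statements of this section are proved in \ref{app:proofs}.

\subsection{Construction of the ensemble}

The proof of Theorem \ref{thm:det} amounts to the following procedure. The parameters $\varepsilon$, $m$, $r$ are those of Lemma \ref{lem:node}, and $\delta=\varepsilon/3$. The number $q$ is supplied by Lemma \ref{lem:random} for the current subspace $U$. For an error $y$ put
\[
T(y)=\{y\}\cup\{x\in\cX:\ |\ip{x}{y}|>\delta\}.
\]
Given subspaces $U\subseteq V$, call $y$ \emph{stable} if $\|\Pi_Vy-\Pi_Uy\|\le\delta/B$.

\begin{alg}[Correcting arbitrary errors]\label{alg}\normalfont
While at least $r/h^2$ errors are uncorrected, perform Steps 1--6. Then perform Step 7.
\begin{enumerate}
\item \emph{Pooling.} Let $\cP$ consist of $\lceil r/h^2\rceil$ uncorrected errors, and let $U=\{0\}$.

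\item \emph{Nearby correct states.} Let $V$ be spanned by $U$ and all $x\in\cX$ with $\|\Pi_Ux\|>\delta$.

\item \emph{Shared parts.} Draw $a\in U$ as in Lemma \ref{lem:random}, with $\beta=\alpha+3\delta$. Let
\[
\cQ=\{y\in\cP:\ |\ip{a-\Pi_Uy}{u}|\le\delta\ \mbox{ for all } u\in T(y)\}.
\]
Repeat the draw until $|\cQ|\ge q|\cP|/2$. Put
\[
H=\frac1{|\cQ|}\sum_{y\in\cQ}\ \sum_{u\in T(y)}uu^T,\qquad s=0 .
\]

\item \emph{Individual parts.} Repeat the following round until $m$ errors have been accepted.
\begin{itemize}
\item Adjoin to $V$ the vector $Hs$ and all $x\in\cX$ with $\ip{a+s}{x}>1-3\varepsilon$.
\item Choose a stable $y\in\cQ$, not chosen in an earlier round, with $|\ip{s}{u}|\le\delta$ for all $u\in T(y)$. Put $e=y-\Pi_Vy$.
\item If $\ip{e}{He}\le\delta^2/(2m)$, accept $y$ and replace $s$ by $s+e$. In either case adjoin $y$ to $V$.
\end{itemize}

\item \emph{Restart rule.} Whenever $V$ is formed or enlarged, count the unstable points of $\cP$. If there are at least $q|\cP|/8$ of them, replace $\cP$ by these points and $U$ by $V$, and start afresh from Step 2.

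\item \emph{Node creation.} Add the node with weight $(a+s)/(1-\varepsilon)$ and threshold $1$.

\item \emph{Remainder.} Let $U$ be the span of the uncorrected errors. Draw vectors $a$ as in Lemma \ref{lem:random}, with $\beta=\alpha+2\delta$. Add nodes with weights $a/(1-\varepsilon)$ and threshold $1$ until all errors are corrected.
\end{enumerate}
\end{alg}

The subspace $U$ collects directions common to many errors. Within a node these directions are paid for once, by the short vector $a$. Each accepted error then adds at most $1$ to the squared norm of the weight. A correct state that comes close to the threshold is placed in $V$, which freezes its response. The matrix $H$ keeps $s$ nearly orthogonal to most remaining errors and to the correct states that resemble them.

\begin{rem}\normalfont
Fix $\alpha$, $B$, $\varepsilon$. By the proof of Lemma \ref{lem:node}, each node of Step 6 takes $O(1)$ restarts, $O(1)$ expected draws and $O(h^{-2})$ Gram--Schmidt steps. Apart from sampling, the expected cost is therefore $O((|\cX|+h^{-2})\,nk)$ operations of exact real arithmetic. Sampling is from the explicit log-concave densities (\ref{eq:density}), for which polynomial-time approximate samplers are known \cite{LV}. The constants given by our proof grow like a tower of exponentials in $1/\varepsilon$. We do not propose Algorithm \ref{alg} as a practical method.
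\end{rem}

\section{Gaussian Data: a Case Study}\label{sec:gauss}

For Gaussian correct states, both terms of (\ref{eq:main}) can be compared with lower bounds. For $0\le\gamma<1$ let $\kappa(\gamma)\ge1$ be the largest root of $\kappa-1-\ln\kappa=\gamma\kappa$. In particular, $\kappa(0)=1$.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\cM$ consist of independent points from $N(0,I/n)$, where $n\to\infty$, $M/n\to\infty$ and $\ln M=o(n)$. Each of the following holds with probability tending to $1$.
\begin{itemize}
\item[1)] Fix $0<\alpha<1$ and $0\le\gamma<1$. Let $\cY$ consist of $k\le n(M/n)^{\gamma+o(1)}$ independent uniform unit vectors, independent of $\cM$. Then $\cY$ is $\alpha$-separable from $\cM$ and
\[
p(\cM,\cY)\ge\frac{2-o(1)}{\kappa(\gamma)}\cdot\frac{k\ln(M/n)}{n}.
\]
\item[2)] For every integer $3\le d\le n$ there is a set $\cY$ of at most $d^3$ vectors that is $\frac23$-separable from $\cM$ and has
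\[
p(\cM,\cY)\ge\frac{\ln(d/2)}{\ln(3+\log_2n)} .
\]
\end{itemize}
\end{thm}

Part 1 adds a union bound to the one-node argument of \cite{BV}. It shows that the leading term of (\ref{eq:main}) has the right order for every fixed $\gamma<1$. For $\gamma=0$, combining it with Theorem \ref{thm:main} answers the second question of Section \ref{sec:problem}.

\begin{cor}[Random errors are asymptotically the worst]\label{cor:minimax}
In the setting of Theorem \ref{thm:lower}, fix $0<\alpha<1$. Suppose that $k\le n(M/n)^{o(1)}$ and $kL/(n\ln n)\to\infty$. Then, with probability tending to $1$,
\[
\max_{\cY}p(\cM,\cY)=(2+o(1))\,\frac{k\ln(M/n)}{n},
\]
where the maximum is over all $k$-element sets that are $\alpha$-separable from $\cM$. Independent uniform errors attain this value.
\end{cor}

For example, the corollary applies when $M=\lfloor e^{\sqrt n}\rfloor$ and $n\le k\le n^{100}$.

\begin{rem}\label{rem:ball}\normalfont
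The second term of (\ref{eq:main}) reflects the dependence of the errors on the sample. Take $M=n^2$ and $d=\lfloor n^{1/4}\rfloor$ in part 2. The first term of (\ref{eq:main}) tends to $0$, yet $(1/4-o(1))\ln n/\ln\ln n$ nodes are necessary.

The same number of errors, fixed independently of $\cM$, needs only three nodes. Indeed, for any $k$ unit vectors, Ball's theorem \cite{Ball} gives a unit $z\in\mathbb{C}^n$ with $|\ip{z}{y}|\ge1/\sqrt k$ for each of them. The nodes with weights $\mathrm{Re}(e^{2\pi\mathrm{i}j/3}z)$, $j=0,1,2$, and threshold $1/(2\sqrt k)$ cover all the errors. They are silent on $\cM$ with probability at least $1-3Me^{-n/(8k)}$.
\end{rem}

\section{Conclusion}\label{sec:concl}

When the correct states are spread, Fisher separability of each error with a fixed threshold implies that a small ensemble corrects all of them. No model of the errors is needed. For Gaussian data in the range of Corollary \ref{cor:minimax}, the worst-case size of the ensemble is $(2+o(1))k\ln(M/n)/n$, the same as for random errors.

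We have not determined the worst-case size when $k/n$ is a positive power of $M/n$. There our bounds differ by the factor $\kappa(\gamma)$, which is unbounded as $\gamma\to1$. The results concern the given errors and say nothing about detecting future ones. A construction with moderate constants would also be of practical interest.

\appendix

\section{Proofs of the theorems and lemmas}\label{app:proofs}

We use three properties of an $(h,B)$-spread family $\cX$.

\medskip\noindent
(S1) \emph{Subfamilies of $\cX$ are $(h,B)$-spread. If each member is multiplied by its own factor from $[0,K]$, where $K\ge1$, the result is $(Kh,KB)$-spread.}

This is immediate from (\ref{eq:spread}).

\medskip\noindent
(S2) \emph{If $t>0$ and $t\ge2h\|w\|$, then}
\[
\sum_{x:\,|\ip{w}{x}|>t}\ip{w}{x}^2\le4B^2\|w\|^2 .
\]
\emph{In particular, this sum has at most $4B^2\|w\|^2/t^2$ terms.}

Indeed, for these $x$ we have $|\ip{w}{x}|-h\|w\|\ge|\ip{w}{x}|/2$.

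\medskip\noindent
(S3) \emph{For $D\ge1$ and $\delta>0$ there is $G=G(B,D,\delta)$ such that, if $h\le\delta/2$ and $\dim U\le D/h^2$, then at most $G/h^2$ members of $\cX$ have $\|\Pi_Ux\|>\delta$.}

To see this, let $g$ be a standard Gaussian vector in $U$, and let $\|\Pi_Ux\|>\delta$. Write $g=\xi\,\Pi_Ux/\|\Pi_Ux\|+g'$, where $\xi$ is standard normal and $g'\perp x$ is independent of $\xi$. Then
\[
|\ip{g}{x}|-h\|g\|\ge\delta|\xi|/2-h\|g'\| .
\]
By Markov's inequality, $h\|g'\|\le\sqrt{2D}$ with probability at least $1/2$. So the right-hand side is at least $1$ with probability at least
\[
\pi_0=\tfrac12P\big(|\xi|\ge2(1+\sqrt{2D})/\delta\big)>0 .
\]
Put $w=g$ in (\ref{eq:spread}) and take expectations. This gives (S3) with $G=B^2D/\pi_0$.

\subsection*{Proof of Lemma \ref{lem:spread}}

Fix a unit vector $w$. Put $\xi_i=\sqrt n\ip{w}{x_i}/\sigma$ and $t=\sqrt{2L}$. Conditionally on $x_1,\dots,x_{i-1}$, and for $u\ge0$, condition (\ref{eq:sg}) gives
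\[
P(|\xi_i|>t+u)\le2e^{-(t+u)^2/2}\le\frac{2n}{M}e^{-u^2/2}.
\]
Therefore, again conditionally,
\[
E\left[e^{(|\xi_i|-t)_+^2/4}\right]\le1+\frac{2n}{M}\int_0^\infty\frac u2e^{-u^2/4}\,du=1+\frac{2n}{M}.
\]
Iterating over $i$, we get $E\big[\exp\big(\frac14\sum_i(|\xi_i|-t)_+^2\big)\big]\le e^{2n}$.

Take an $\eta$-net of the unit sphere with at most $(3/\eta)^n$ points. By Markov's inequality and the union bound, with probability at least $1-e^{-n}$ every point $w$ of the net satisfies
\[
\sum_i\Big(|\ip{w}{x_i}|-\sigma\sqrt{2L/n}\Big)_+^2\le4\sigma^2\big(3+\ln(3/\eta)\big).
\]
The left-hand side is convex in $w$, and the convex hull of the net contains the ball of radius $1-\eta$. Hence the inequality holds whenever $\|w\|=1-\eta$. Dividing by $(1-\eta)^2\ge1/4$ gives (\ref{eq:spread}) with $B-1$ in place of $B$. Taking $w=x_i$ then gives $\|x_i\|\le h+B-1\le B$. $\square$

\subsection*{Proof of Lemma \ref{lem:random}}

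We use Lemma \ref{lem:shift} of \ref{app:shift}, which treats symmetric constraints and small shifts. The vector $a$ will be a sum of $J$ steps, each using at most half of the remaining slack in every constraint. Put
\[
J=\lceil20B/\delta\rceil,\qquad K=2^{J+1},\qquad \tau=\delta/J,\qquad N'=N+\lceil400B^2K^2\rceil .
\]
Let $q_*$ and $h_*$ be given by Lemma \ref{lem:shift} for the parameters $(KB,K^2D,\tau,N')$. Set $q=q_*^J$ and $h_1=\min\{h_*,1/20\}/K$.

Start with $a_0=0$. Suppose that $j<J$ and that $a_j\in U$ has slacks
\[
c_j(x)=\beta-\ip{a_j}{x}\ge2^{-j-1}\qquad(x\in\cX).
\]
This is true for $j=0$. By (S1), the family $\cZ_j=\{2x/c_j(x)\}$ is $(Kh,KB)$-spread. Also $\dim U\le K^2D/(Kh)^2$. Given the past, draw $\Delta_j\in U$ according to Lemma \ref{lem:shift} for $\cZ_j$, and put $a_{j+1}=a_j+\Delta_j$. Then $\|\Delta_j\|\le\tau/h$ and $|\ip{\Delta_j}{x}|\le c_j(x)/2$, so $c_{j+1}(x)\ge2^{-j-2}$. The vector $a=a_J$ satisfies 1).

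Now fix $v$ and $T$ as in 2), and let
\[
T_v=\{x\in\cX:\ |\ip{v}{x}|>1/(10K)\}.
\]
By (S2), $|T\cup T_v|\le N'$. Call step $j$ \emph{good} if $|\ip{\Delta_j-v/J}{u}|\le\tau$ for all $u\in T\cup T_v$.

Suppose that all steps before step $j$ were good. For $x\in T_v$ we have
\[
\ip{a_j}{x}\le(j/J)\ip{v}{x}+\delta\le\beta-\delta,
\]
because $\beta-2\delta\ge0$. Thus $c_j(x)\ge\delta$, and
\[
|\ip{v/J}{2x/c_j(x)}|\le2B/(J\delta)\le1/10 .
\]
For $x\notin T_v$ the same quantity is at most $K|\ip{v}{x}|\le1/10$. So Lemma \ref{lem:shift} applies to the shift $v/J$, and step $j$ is good with conditional probability at least $q_*$.

All $J$ steps are therefore good with probability at least $q$. In that event $|\ip{a-v}{u}|\le J\tau=\delta$ for all $u\in T$. $\square$

\subsection*{Proof of Lemma \ref{lem:node}}

Put
\[
\delta=\varepsilon/3,\qquad N=1+\lceil4B^2/\delta^2\rceil,\qquad \Lambda=1+2NB^2/\delta^2,
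\]
and assume $h\le\delta/2$. By (S2), $|T(y)|\le N$ for every unit vector $y$. We also have
\begin{equation}\label{eq:m}
m\le\frac1{h^2},\qquad \frac{\delta^2}{h^2}+m\le\frac{1-10\varepsilon+\delta^2+h^2}{h^2}\le\frac{(1-4\varepsilon)^2}{h^2}.
\end{equation}
For $D\ge1$, let $q(D)$ and $h_1(D)$ be given by Lemma \ref{lem:random} for $(B,D,\delta,N)$, and let
\[
F(D)=D+G(B,D,\delta)+B^2/\varepsilon^2+2\Lambda .
\]

\medskip\noindent
\textbf{Claim.} \emph{Let $h\le h_1(D)$ and $q=q(D)$. Let $\dim U\le D/h^2$, and let $\cP$ be a finite set, $\alpha$-separable from $\cX$, with $|\cP|\ge8\Lambda/(qh^2)$. Then at least one of the following holds:}
\begin{itemize}
\item[(a)] \emph{there is a vector $w$ as in the conclusion of the lemma;}
\item[(b)] \emph{there is $V\supseteq U$ with $\dim V\le F(D)/h^2$ such that at least $q|\cP|/8$ points $y\in\cP$ have $\|\Pi_Vy-\Pi_Uy\|>\delta/B$.}
\end{itemize}

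We first deduce the lemma from the claim. Let $S=\lceil B^2/\delta^2\rceil$, $D_0=1$ and $D_{j+1}=F(D_j)$. Take
\[
r=\Lambda\prod_{j=0}^{S-1}\frac{8}{q(D_j)},\qquad h_2=\min\{\delta/2,\,h_1(D_0),\dots,h_1(D_{S-1})\}.
\]
Start from $U=\{0\}$. Whenever (b) holds, replace $U$ by $V$ and $\cP$ by the points listed in (b). The choice of $r$ and $h_2$ allows $S$ applications of the claim. Each replacement increases $\|\Pi_Uy\|^2$ by more than $\delta^2/B^2$ for every surviving $y$, and some $y$ survives. Since $\|\Pi_Uy\|\le1$, there cannot be $S$ replacements. So (a) holds at some stage.

To prove the claim, assume that (b) fails, and run Steps 2--4 of Algorithm \ref{alg}.

\medskip\noindent
\emph{Shared parts.} Let $V_0$ be the subspace of Step 2. By (S3), $\dim V_0\le(D+G)/h^2$, so at least $7|\cP|/8$ points are stable for $V_0$. By the definition of $V_0$,
\begin{equation}\label{eq:off}
|\ip{\Pi_Uy}{x}|\le\delta\qquad\mbox{for all } y\in\cP \mbox{ and } x\in\cX\setminus V_0 .
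\end{equation}
If $y$ is stable and $x\in\cX\cap V_0$, then
\[
\ip{\Pi_Uy}{x}=\ip{y}{x}-\ip{\Pi_{V_0}y-\Pi_Uy}{x}\le\alpha+\delta .
\]
Hence, for every stable $y$, Lemma \ref{lem:random} applies with $\beta=\alpha+3\delta$, $v=\Pi_Uy$ and $T=T(y)$. It follows that $E[|\cQ|]\ge7q|\cP|/8$. Since $|\cQ|\le|\cP|$, we have $|\cQ|\ge q|\cP|/2$ with probability at least $3q/8$. Fix such an $a$. The matrix $H$ is positive semidefinite, with trace at most $NB^2$.

\medskip\noindent
\emph{Bounds during Step 4.} The vector $e$ of a round has norm at most $1$. It is orthogonal to the current $V$ and belongs to all later subspaces $V$. So the vectors $e$ of different rounds are orthogonal to one another and to $a$. By (\ref{eq:m}), at all times
\begin{equation}\label{eq:norm}
\|a+s\|\le(1-4\varepsilon)/h .
\end{equation}
Since $e\perp Hs$, an acceptance increases $\ip{s}{Hs}$ by exactly $\ip{e}{He}$. Hence at all times
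\begin{equation}\label{eq:H}
\ip{s}{Hs}\le\delta^2/2 .
\end{equation}
By orthogonality, the numbers $\ip{e}{He}$ sum to at most the trace of $H$. So at most $2mNB^2/\delta^2$ rounds end without acceptance, and at most $\Lambda m\le\Lambda/h^2$ rounds are ever begun.

Once a vector lies in $V$, its inner product with $a+s$ no longer changes. Thus every $x\in\cX$ adjoined during Step 4 satisfies $\ip{a+s}{x}>1-3\varepsilon$ for the current $s$. By (\ref{eq:norm}), each of them contributes more than $\varepsilon^2$ to the sum (\ref{eq:spread}) for $w=a+s$. There are consequently at most $B^2/(\varepsilon h)^2$ of them. Each round adjoins two further vectors, so $\dim V\le F(D)/h^2$ throughout.

\medskip\noindent
\emph{A point $y$ can always be chosen.} By (\ref{eq:H}) and the definition of $H$, at least $|\cQ|/2\ge q|\cP|/4$ points $y\in\cQ$ satisfy $|\ip{s}{u}|\le\delta$ for all $u\in T(y)$. Since (b) fails, fewer than $q|\cP|/8$ of them are unstable. Fewer than $\Lambda/h^2\le q|\cP|/8$ have been chosen before. So a choice exists, and Step 4 ends with $m$ distinct accepted points.

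\medskip\noindent
\emph{Correct states stay below $1-2\varepsilon$.} Initially $\ip{a}{x}\le\alpha+\varepsilon\le1-2\varepsilon$. Consider a round in which $y$ is accepted, and let $s$ denote the value before the update. Responses of points $x\in V$ do not change. If $x\notin V$, then $x\notin V_0$, and (\ref{eq:off}) together with stability gives
\[
\ip{e}{x}=\ip{y}{x}-\ip{\Pi_Uy}{x}-\ip{\Pi_Vy-\Pi_Uy}{x}\le\ip{y}{x}+2\delta .
\]
If moreover $x\notin T(y)$, then $\ip{y}{x}\le\delta$. Also $\ip{a+s}{x}\le1-3\varepsilon$, since $x\notin V$. Hence
\[
\ip{a+s+e}{x}\le1-3\varepsilon+3\delta=1-2\varepsilon .
\]
If instead $x\in T(y)$, then $\ip{a}{x}\le\ip{\Pi_Uy}{x}+\delta\le2\delta$ because $y\in\cQ$, and $\ip{s}{x}\le\delta$ by the choice of $y$. Hence
\[
\ip{a+s+e}{x}\le2\delta+\delta+\alpha+2\delta\le1-2\varepsilon .
\]

\medskip\noindent
\emph{Accepted errors reach $1-\varepsilon$.} In the same round, $y\in T(y)$ gives
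\[
\ip{a}{y}\ge\|\Pi_Uy\|^2-\delta,\qquad \ip{s}{y}\ge-\delta .
\]
Stability gives
\[
\ip{e}{y}=1-\|\Pi_Vy\|^2\ge1-\|\Pi_Uy\|^2-\delta^2 .
\]
Adding these, $\ip{a+s+e}{y}\ge1-3\delta=1-\varepsilon$. The point $y$ is then adjoined to $V$, so this response never changes.

The final vector $w=a+s$ therefore satisfies (a). $\square$

\subsection*{Proof of Theorem \ref{thm:det}}

Increasing $\alpha$ if necessary, assume $\alpha\ge1/2$. Choose $0<\varepsilon'\le(1-\alpha)/10$ with $(1-10\varepsilon')^{-1}\le1+\varepsilon$. Say that $w$ \emph{covers} $y$ if $\ip{w}{y}\ge1-\varepsilon'$.

Apply Lemma \ref{lem:node}, with $\varepsilon'$, to the uncovered errors for as long as at least $r/h^2$ of them remain. This produces at most $k/m\le(1+\varepsilon)kh^2$ vectors and leaves $k'\le\min\{k,r/h^2\}$ errors.

If $k'\ge1$, let $U$ be their span. Apply Lemma \ref{lem:random} with $D=r$, $\delta=\varepsilon'/3$, $N=1$ and $\beta=\alpha+2\delta$. Taking $v=y$ and $T=\{y\}$ shows that $a$ covers each remaining $y$ with probability at least $q$. After $1+\lfloor q^{-1}\ln k'\rfloor$ independent draws, the expected number of uncovered errors is less than $1$. So some outcome covers them all.

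Every vector obtained has norm at most $(1-4\varepsilon')/h$ and response at most $1-2\varepsilon'$ on $\cX$. Divide each by $1-\varepsilon'$. The norms are then at most $1/h$, the responses on $\cX$ are at most $1-\varepsilon'$, and every error has some response at least $1$. The numbers $r$, $q$, $\varepsilon'$ and the required upper bounds on $h$ depend only on $\alpha$, $B$, $\varepsilon$. $\square$

\subsection*{Proof of Theorem \ref{thm:main}}

Choose $\eta\in(0,1/2]$ with $2(1+\eta)/(1-\eta)^2\le2+\varepsilon$, and define $h$ and $B$ as in Lemma \ref{lem:spread}. Let $h_0$ be given by Theorem \ref{thm:det} for $(\alpha,B,\eta)$. Since $L\le n/C$, we have $h\le\min\{1,h_0\}$ if $C$ is large enough.

With probability at least $1-e^{-n}$ the sample is $(h,B)$-spread, and then so are all its subfamilies. On this event Theorem \ref{thm:det} applies to all pairs $\cX,\cY$ in the statement. Moreover,
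\[
(1+\eta)kh^2\le(2+\varepsilon)\sigma^2kL/n,\qquad h^{-2}\le n/(2\sigma^2),
\]
where the second inequality uses $L\ge1$. This gives (\ref{eq:main}).

Finally, let $\|w\|\le1/h$, and let $x$ be a new independent point satisfying (\ref{eq:sg}). Then
\[
P(\ip{w}{x}\ge1)\le e^{-nh^2/(2\sigma^2)}\le e^{-L}=n/M. \qquad\square
\]

\subsection*{Proof of Corollary \ref{cor:label}}

For $i\ne j$ we have $P(\ip{x_i}{x_j}>1/2)\le e^{-n/8}$. So, with probability at least $1-M^2e^{-n/8}$, every subset of $\cM$ is $\frac12$-separable from its complement. Apply Theorem \ref{thm:main}. $\square$

\subsection*{Proof of Corollary \ref{cor:lc}}

By \cite[Theorem 3.6]{ALPT} there are absolute constants $c>0$ and $C_0\ge1$ such that, with probability at least $1-e^{-c\sqrt n}$,
\[
\Big(\sum_{i\in I}\ip{w}{x_i}^2\Big)^{1/2}\le C_0\Big(1+\sqrt{|I|/n}\,\ln(2M/|I|)\Big)
\]
for all unit $w$ and all non-empty $I\subseteq\{1,\dots,M\}$.

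Let $\ell=\ln(2M/n)\in[1,\sqrt n]$ and $m_0=\lceil n/\ell^2\rceil$. Then $m_0\le\min\{n,2n/\ell^2\}$ and $\ln(2M/m_0)\le\ell+2\ln\ell\le3\ell$. So for $|I|=m_0$ the right-hand side is at most $B=6C_0$.

Take for $I$ the indices of the $m_0$ largest values of $|\ip{w}{x_i}|$. All other values are at most $h=B/\sqrt{m_0}$. Hence $\cM$ is $(h,B)$-spread, with $h^2\le4B^2L^2/n$ and $h^{-2}\le n$. If $h\le h_0$, apply Theorem \ref{thm:det} with $\varepsilon=1$. Otherwise $p(\cM,\cY)\le k\le kh^2/h_0^2$. $\square$

\subsection*{Proof of Theorem \ref{thm:lower}}

We use the sharp form of Gluskin's theorem from \cite[Theorem 3.6]{BV}. For each $\eta\in(0,1)$, if $M/n$ is large enough in terms of $\eta$, then with probability at least $1-e^{-n}$ the convex hull of $\cM$ contains the centered ball of radius
\[
\rho=\sqrt{2(1-\eta)L/n}.
\]

\emph{Part 1.} Separability fails with probability at most $kMe^{-\alpha^2n/2}=o(1)$. Fix $A>\kappa(\gamma)$, and take $\eta$ so small that
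\[
A-1-\ln A>\frac{A\gamma}{1-\eta}.
\]
Let $m=\lceil A/\rho^2\rceil=(1+o(1))An/(2(1-\eta)L)$. If a node is silent on $\cM$ and fires on $m$ errors, their centroid lies outside the convex hull of $\cM$. Its norm then exceeds $\rho$, so the normalized sum $Z=\sqrt{n/m}\sum y$ of these errors has $\|Z\|^2>An$.

For a fixed set of $m$ errors, $E[e^{\ip{w}{Z}}]\le e^{\|w\|^2/2}$. Averaging over $w\sim N(0,\lambda I)$ gives $E[e^{\lambda\|Z\|^2/2}]\le(1-\lambda)^{-n/2}$ for $0<\lambda<1$. With $\lambda=1-1/A$ we obtain
\[
P(\|Z\|^2>An)\le\exp\Big(-\frac n2(A-1-\ln A)\Big).
\]
Since $n/m=O(L)$ and $L\to\infty$, the number of $m$-element sets of errors is at most
\[
(ek/m)^m\le\exp\big(m(\gamma+o(1))L\big)=\exp\Big(\frac n2\Big(\frac{A\gamma}{1-\eta}+o(1)\Big)\Big).
\]
By the union bound, with probability tending to $1$ every node silent on $\cM$ fires on fewer than $m$ errors. Then $p(\cM,\cY)\ge k/m$. Let $A\downarrow\kappa(\gamma)$ and $\eta\downarrow0$.

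\medskip
\emph{Part 2.} By Bernstein's inequality and $\ln M=o(n)$, with probability tending to $1$ each entry of the Gram matrix of $\cM$ is within $0.01$ of the corresponding entry of the identity. Let $\cY$ consist of the vectors
\[
y_{ijl}=\frac{x_i+x_j-x_l}{\|x_i+x_j-x_l\|},\qquad i,j,l\le d\ \mbox{ distinct}.
\]
The denominators exceed $1.7$. Hence $\ip{x}{y_{ijl}}\le1.03/1.7<2/3$ for all $x\in\cM$.

Consider a node silent on $\cM$. The convex hull of $\cM$ contains the ball of radius $1/\sqrt n$. So the threshold is positive, and after scaling it to $1$ we have $\|w\|\le\sqrt n$. For large $n$ the numbers $\xi_i=1-\ip{w}{x_i}$ therefore lie in $(0,n]$. If the node fires on $y_{ijl}$, then
\[
\xi_l\ge\xi_i+\xi_j+0.7 .
\]
Cover $(0,n]$ by at most $3+\log_2n$ intervals $(0,1/2]$, $(1/2,1]$, $(1,2]$, $(2,4],\dots$. The last inequality fails if $\xi_i,\xi_j,\xi_l$ lie in the same interval.

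Now take $p$ nodes silent on $\cM$. If $d>2(3+\log_2n)^p$, then some three indices share an interval for every node, and the corresponding error is not corrected. This gives the stated bound. $\square$

\section{Shifting a Gaussian measure restricted to slabs}\label{app:shift}

\begin{lem}\label{lem:shift}
For $B,D\ge1$, $\tau>0$ and an integer $N\ge1$ there are $q_*\in(0,1]$ and $h_*>0$ with the following property. Let $h\le h_*$, let $\cZ$ be $(h,B)$-spread, and let $\dim U\le D/h^2$. Then there is a random vector $w\in U$ such that
\begin{itemize}
\item[1)] always $\|w\|\le\tau/h$ and $|\ip{w}{z}|\le1$ for all $z\in\cZ$;
\item[2)] if $v\in U$, $\|v\|\le1$ and $|\ip{v}{z}|\le1/10$ for all $z\in\cZ$, and if $T$ is a set of at most $N$ vectors of norm at most $B$, then
\[
P\big(|\ip{w-v}{u}|\le\tau\ \mbox{ for all } u\in T\big)\ge q_* .
\]
\end{itemize}
\end{lem}

We use two classical facts. Marginals of log-concave functions are log-concave \cite{Prekopa}. If the density of $w$ on $U$ is $e^{-\|w\|^2/(2\theta^2)}$ times an even log-concave function, then \cite{BL}
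\begin{equation}\label{eq:BL}
E[\ip{w}{u}^2]\le\theta^2\|u\|^2\qquad\mbox{for all } u .
\end{equation}

A sharp cut-off at the boundary of a slab would lose mass of order $|b|$ under a shift by $b$, whereas (\ref{eq:spread}) controls only squares. We therefore use a cut-off whose loss is quadratic. Let
\[
\varphi(t)=\min\{1,\,2(1-|t|)_+\},\qquad \psi_b(t)=\varphi(t+b)\,\varphi(t-b).
\]
The function $\varphi$ is even and log-concave. Hence so is $\psi_b$, and $0\le\psi_b\le\psi_0=\varphi^2$.

\medskip\noindent
\emph{A one-dimensional estimate.} Let $\zeta$ have a density proportional to $\varrho\psi_0$, where $\varrho$ is even and log-concave. We claim that
\begin{equation}\label{eq:oned}
E\left[1-\frac{\psi_b(\zeta)}{\psi_0(\zeta)}\right]\le48\,b^2\,P(|\zeta|>1/8)\qquad\mbox{for } |b|\le1/4 .
\end{equation}
Put $\Psi(t)=\int_0^t\psi_0$. This function is odd, and its derivative is $4$-Lipschitz. Also $\int(\varphi')^2=4$. From the identity
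\[
\psi_b(t)=\tfrac12\big(\psi_0(t+b)+\psi_0(t-b)\big)-\tfrac12\big(\varphi(t+b)-\varphi(t-b)\big)^2
\]
we obtain, for every $t>0$,
\[
\int_{-t}^t(\psi_0-\psi_b)\le2\Psi(t)-\Psi(t+b)-\Psi(t-b)+\tfrac12(2b)^2\int(\varphi')^2\le12b^2 .
\]
For $t\le1/4$ the left-hand side is zero. For $t>1/4$ the integral of $\psi_0$ over $[-t,t]\setminus[-\frac18,\frac18]$ is at least $1/4$. In both cases
\[
\int_{-t}^t(\psi_0-\psi_b)\le48b^2\int_{[-t,t]\setminus[-1/8,1/8]}\psi_0 .
\]
The superlevel sets of $\varrho$ are symmetric intervals. Integrating over them proves (\ref{eq:oned}).

\medskip\noindent
\emph{The random vector.} If $U=\{0\}$, take $w=0$. Otherwise put
\[
\eta=\min\{\tau,1/(320B)\},\qquad h_*=\eta/2,\qquad R=\eta/h\ge2 .
\]
Choose $\theta>0$ with $\theta^2(4D/\eta^2+NB^2/\tau^2)=1/2$. Let $w$ have the probability density
\begin{equation}\label{eq:density}
f(w)\ \propto\ e^{-\|w\|^2/(2\theta^2)}\ \mathbf{1}\{\|w\|\le R\}\prod_{z\in\cZ}\psi_0(\ip{w}{z})
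\end{equation}
on $U$. Property 1) holds by construction.

Fix $v$ and $T$ as in 2). Let $b_z=\ip{v}{z}$ and
\[
r_z(w)=\frac{\psi_{b_z}(\ip{w}{z})}{\psi_0(\ip{w}{z})}\in[0,1],
\]
with $0/0=0$. Let
\[
\Omega=\{w\in U:\ \|w\|\le R/2,\ \ |\ip{w}{u}|\le\tau\ \mbox{ for all } u\in T\}.
\]
Both $\Omega$ and $f$ are symmetric, and $\|w\pm v\|\le R$ on $\Omega$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:shift}
\begin{split}
P(w\in v+\Omega)&=\int_\Omega\frac{f(w+v)+f(w-v)}2\,dw\\
&\ge\int_\Omega\sqrt{f(w+v)f(w-v)}\,dw
=e^{-\|v\|^2/(2\theta^2)}\int_\Omega f\prod_{z}r_z .
\end{split}
\end{equation}
It remains to bound the last integral from below.

Multiplying $f$ by $r_z$ replaces one factor $\psi_0$ by $\psi_{b_z}$, so all factors stay even and log-concave. If $\Pi_Uz=0$, then $r_z=1$. For any other $z$ whose factor has not yet been replaced, the variable $\ip{w}{z}$ under the current normalized density has a density proportional to $\varrho\psi_0$. Here $\varrho$ is the marginal of the other factors, and is even and log-concave. Thus (\ref{eq:oned}) applies at every stage.

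\medskip\noindent
\emph{Small shifts: $|b_z|\le2h$.} We treat these factors together. If $\|w\|\le R$, then $2h\|w\|\le1/8$, so by (S2) at most $256B^2R^2$ members of $\cZ$ have $|\ip{w}{z}|>1/8$. By (\ref{eq:oned}), under the density $f$,
\[
\sum_{|b_z|\le2h}E[1-r_z]\le48\cdot4h^2\cdot256B^2R^2=49152\,B^2\eta^2\le\tfrac12 .
\]
Since $\prod r_z\ge1-\sum(1-r_z)$, at least half of the mass remains after multiplication by these factors.

\medskip\noindent
\emph{Large shifts: $|b_z|>2h$.} We insert these factors one at a time. Since $48b_z^2\le1/2$, estimate (\ref{eq:oned}) shows that each multiplies the total mass by at least
\[
1-48b_z^2\ge e^{-96b_z^2}.
\]
By (S2), the sum of these $b_z^2$ is at most $4B^2$. Therefore
\[
\int_Uf\prod_zr_z\ge\tfrac12e^{-384B^2}.
\]

\medskip\noindent
\emph{Restriction to $\Omega$.} The normalization of $f\prod_zr_z$ satisfies (\ref{eq:BL}). In particular it has $E[\|w\|^2]\le\theta^2D/h^2$. By Markov's inequality, it gives the complement of $\Omega$ probability at most
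\[
\frac{4\theta^2D}{\eta^2}+\frac{N\theta^2B^2}{\tau^2}=\frac12 .
\]
Substituting in (\ref{eq:shift}) yields
\[
P(w\in v+\Omega)\ge\tfrac14\exp\Big(-384B^2-\frac1{2\theta^2}\Big)=:q_* .
\]
This number depends only on $B$, $D$, $\tau$ and $N$, which proves 2). $\square$

\end{document}
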